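\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ol}{\overline}
\newcommand{\seg}{_{[-\tau,0]}}
\newcommand{\ISS}[1]{$\delta$-ISS-M$_{#1}$}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\begin{abstract}
We study how a delay in the noise affects incremental input-to-state stability in the $q$th moment, for linear jump-diffusion systems with a single delay. First, for scalar systems whose coefficients satisfy explicit sign conditions, we prove that lengthening the delay never destroys stability in any even moment. The proof compares two interacting particle systems. Then we give a necessary and sufficient condition for stability in the fourth moment, for systems of any dimension whose delayed terms have zero mean and whose noise sources each act either with or without delay. For the scalar equation with drift $-a\xi(t)$ and diffusion $\sigma\xi(t-\tau)$, the critical value of $\sigma^2/(2a)$ rises with the delay from $1/3$ to $\sqrt5/3$ along an explicit curve. For the same equation, every positive delay raises the critical value for each real $q>2$ and lowers it for $1<q<2$. Finally, we exhibit a system with negative resets whose fourth moment is stable at an intermediate delay, but unstable without delay and for all long delays.
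\end{abstract}

\title{Noise Delays and Higher Moments of Jump-Diffusion Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Finite abstractions replace a control system by a finite transition system, on which controllers for logical specifications can be computed automatically. Their correctness often rests on incremental stability \cite{PGT08}. For stochastic systems, the relevant property is incremental input-to-state stability in the $q$th moment, or \ISS{q} \cite{ZEM14,ZTA17}. The order $q$ matters, because it sets the power in the tail bound for the distance between two trajectories.

Jagtap and Zamani \cite{JZ20} extended this notion to systems with delays in the drift, diffusion, and reset terms. They gave Razumikhin-type sufficient conditions in the tradition of \cite{Mao96,HM09}, and a matrix inequality for linear systems with $q=2$. Their conditions for point delays do not involve the values of the delays. Hence they cannot certify a system that is unstable without delay.

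Exact conditions are known for the second moment. The scalar case is treated in \cite{AMR09}, and systems are treated in \cite{WLL12} and, recently, in \cite{AT26}. For instance, the equation
\begin{equation}\label{basic}
\dd\xi(t)=(-a\xi(t)+\upsilon(t))\dd t+\sigma\xi(t-\tau)\dd W_t,\qquad a>0,
\end{equation}
is stable in mean square if and only if $\rho:=\sigma^2/(2a)<1$, whatever the delay \cite{AMR09}. Almost sure growth rates for equations with delayed noise are studied in \cite{MS97,Sch13}. However, we know of no exact stability condition beyond the second moment when the noise is delayed, and of no result that compares two positive delays for such moments. This leads to the question of the present paper: once $q\neq2$, does a delay in the noise help or hurt?

We give three answers, all for linear systems with one delay. First, for scalar systems satisfying the sign conditions of Assumption \ref{sign}, stability in an even moment at one delay implies stability at every longer delay (Theorem \ref{mono}). The delay may enter the drift, diffusion, and reset terms together. This is a stochastic counterpart of the fact that the stability of positive deterministic systems does not depend on the delay \cite{HC04}. Second, under Assumption \ref{centred}, which asks for delayed terms with zero mean and with their own noise sources, we characterize \ISS{4} in every dimension (Theorem \ref{four}). The test consists of a linear matrix inequality and the real zeros of an explicit determinant. In particular, \eqref{basic} is \ISS{4} if and only if $\rho<1$ and
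\begin{equation}\label{curve}
\tanh\big(a\tau\sqrt{1-\rho^2}\big)>\frac{3\rho-1}{3\rho+1}\sqrt{\frac{1+\rho}{1-\rho}}.
\end{equation}
So a long delay multiplies the tolerable noise variance by almost $\sqrt5$. Third, we show for \eqref{basic} that the effect of a positive delay has the sign of $q-2$ for every real $q>1$ (Theorem \ref{real}). The fourth-moment test also shows that monotonicity can fail with negative resets, and in dimension two.

Expanding integer moments over particle histories is standard for the parabolic Anderson model \cite{CM94,BC14}. Closed recursions for higher moments of an equation with random delay appear in \cite{KLM11}. The reflection used in Lemma \ref{bvp} comes from the theory of delay Lyapunov matrices \cite{IC78,Kha13}. To our knowledge, the comparison in Lemma \ref{order} is new.

\section{Delayed Jump-Diffusion Systems}
\subsection{Notations}
We work on a probability space with a filtration $(\mathcal F_t)$ satisfying the usual conditions. The Euclidean norm is $|\cdot|$, and $\|\zeta\|\seg=\sup_{-\tau\le\theta\le0}|\zeta(\theta)|$ for a c\`adl\`ag function $\zeta$. For a random variable $Y$, let $\|Y\|_q=(\EE|Y|^q)^{1/q}$. The symbol $\Gamma$ denotes a standard normal variable. Positive parts $(\cdot)_+$ of vectors are taken coordinatewise.

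We write $\mathcal S^k$ for the symmetric tensors in $(\R^n)^{\otimes k}$ and $\Sym$ for the projection onto them, and we identify $\mathcal S^2$ with the symmetric matrices. For a matrix $A$, the operator $A^{(l)}$ applies $A$ to the $l$th tensor factor. Positive constants $C,c$ may change from line to line.

\subsection{Linear Delayed Jump-Diffusion Systems}
Let $W^i$ be finitely many $(\mathcal F_t)$-Brownian motions and $P^i$ finitely many $(\mathcal F_t)$-Poisson processes with rates $\lambda_i$, all independent. We consider the class of \cite[Lemma 2.7]{JZ20} with equal delays.

\begin{definition}
For $\tau\ge0$, the linear delayed jump-diffusion system (DJDS) $\Sigma_D(\tau)$ on $\R^n$ is
\begin{align}\label{sys}
\dd\xi(t)={}&\big(A_1\xi(t)+A_2\xi(t-\tau)+B\upsilon(t)\big)\dd t
+\sum_i\big(G_i\xi(t)+\ol G_i\xi(t-\tau)\big)\dd W^i_t\\
&+\sum_i\big(R_i\xi(t)+\ol R_i\xi(t-\tau)\big)\dd P^i_t,\nonumber
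\end{align}
with left limits understood in the last sum. Inputs $\upsilon$ are deterministic, measurable, and bounded. Initial conditions $\zeta$ are bounded, $\mathcal F_0$-measurable, and c\`adl\`ag on $[-\tau,0]$.
\end{definition}

We denote the solution by $\xi_{\zeta,\upsilon}$ and put $z_\zeta=\xi_{\zeta,0}$. All its moments are finite and grow at most exponentially. For $x\in\R^n$, the \emph{fundamental} initial condition $\zeta^x$ equals $x$ at $0$ and vanishes on $[-\tau,0)$.

\subsection{Incremental Stability for DJDS}
\begin{definition}[{\cite[Definition 2.2]{JZ20}}]
Let $q\ge1$. The system $\Sigma_D(\tau)$ is \ISS{q} if there are a $\mathcal{KL}$ function $\beta$ and a $\mathcal K_\infty$ function $\gamma$ such that
\[
\EE|\xi_{\zeta,\upsilon}(t)-\xi_{\hat\zeta,\hat\upsilon}(t)|^q\le\beta\big(\EE\|\zeta-\hat\zeta\|\seg^q,t\big)+\gamma(\|\upsilon-\hat\upsilon\|_\infty)
\]
for all $t\ge0$, all initial conditions, and all inputs.
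\end{definition}

The following routine lemma lets us discard the input.

\begin{lemma}\label{equiv}
For $q\ge2$, the following are equivalent, where $\zeta$ ranges over the deterministic initial conditions with $\|\zeta\|\seg\le1$:
\begin{enumerate}
\item[(i)] $\Sigma_D(\tau)$ is \ISS{q};
\item[(ii)] $\sup_\zeta\EE|z_\zeta(t)|^q\to0$ as $t\to\infty$;
\item[(iii)] $\sup_\zeta\EE\sup_{t-\tau\le s\le t}|z_\zeta(s)|^q\le C\e^{-ct}$ for all $t\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly (i) implies (ii). On $[t,t+\tau]$, the process $z_\zeta$ solves a delay-free linear equation forced by $z_\zeta(\cdot-\tau)$. Kunita's inequality \cite[Section 4.4]{App09} and Gronwall's lemma give
\[
\EE\sup_{t\le s\le t+\tau}|z_\zeta(s)|^q\le C\sup_{t-\tau\le s\le t}\EE|z_\zeta(s)|^q.
\]
Under (ii), the left side of (iii) is therefore at most $1/2$ at some time $T$. Conditioning at the multiples of $T$ and using linearity yields (iii).

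Assume (iii). The difference of two solutions is the sum of $z_{\zeta-\hat\zeta}$ and the responses to the restrictions of $\upsilon-\hat\upsilon$ to the intervals $[k,k+1)$. The supremum of the $k$th response up to time $k+1$ has $L^q$ norm at most $C\|\upsilon-\hat\upsilon\|_\infty$. Afterwards this response decays exponentially by (iii). Minkowski's inequality gives (i).
\end{proof}

\section{Particle Systems and an Order Relation}
In this section $n=1$ and $q$ is a positive integer. For $1\le m\le q$, define numbers $w_{m,j}$ by
\begin{align}\label{w}
\sum_{j=0}^mw_{m,j}x^{m-j}y^j={}&mx^{m-1}(A_1x+A_2y)+\binom m2x^{m-2}\sum_i(G_ix+\ol G_iy)^2\\
&+\sum_i\lambda_i\big[((1+R_i)x+\ol R_iy)^m-x^m\big].\nonumber
\end{align}
Put $w_{0,0}=0$, and $w_{m,j}=0$ for $j>m$. By It\^o's formula, \eqref{w} with $x=z(t)$ and $y=z(t-\tau)$ is the drift of $z(t)^m$.

We think of the $q$ factors of $z(t)^q$ as particles that are followed backwards in time. A particle is either active or asleep. When $m$ particles are active, $j$ of them fall asleep together with weight $w_{m,j}$, and they wake up after time $\tau$.

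\begin{definition}
A \emph{configuration} is a vector $d$ with $0\le d_1\le\dots\le d_q\le\tau$, listing the remaining sleeping times. Let $m(d)$ be the number of its zero entries. For $1\le j\le m(d)$, the \emph{hop} $J_j$ is
\[
J_jd=(d_{j+1},\dots,d_q,\tau,\dots,\tau).
\]
A \emph{history} $\eta$ on $[0,t]$ consists of times $0<t_1<\dots<t_K<t$ and sizes $j_1,\dots,j_K\ge1$, where $K\ge0$. Its path $d(\cdot)$ starts from $0$, ages according to $d\mapsto(d-s)_+$, and performs $J_{j_k}$ at time $t_k$. We require $j_k\le m_k:=m(d(t_k-))$. The weight of $\eta$ is
\[
\mathcal W(\eta)=\exp\Big(\int_0^tw_{m(d(s)),0}\dd s\Big)\prod_{k=1}^Kw_{m_k,j_k}.
\]
\end{definition}

We write $\int\!\dd\eta$ for summation over $K$ and the sizes, and Lebesgue integration over the times.

\begin{lemma}\label{expand}
For every deterministic $\zeta$ and every $t\ge0$,
\[
\EE\,z_\zeta(t)^q=\int\mathcal W(\eta)\prod_{l=1}^q\zeta(-d_l(t))\dd\eta.
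\]
\end{lemma}
\begin{proof}
Let $u(t,d)=\EE\prod_lz_\zeta(t-d_l)$ and $m=m(d)$. Take $s\in[0,t]$ not exceeding any positive entry of $d$. Then $\prod_{l>m}z_\zeta(t-d_l)$ is $\mathcal F_{t-s}$-measurable. Apply It\^o's formula to $z_\zeta^m$ on $[t-s,t]$, multiply by this product, and take expectations. Variation of constants gives
\[
u(t,d)=\e^{w_{m,0}s}u(t-s,(d-s)_+)+\sum_{j=1}^mw_{m,j}\int_0^s\e^{w_{m,0}r}u\big(t-r,J_j(d-r)_+\big)\dd r.
\]
For $m=0$ this holds trivially. Apply the identity repeatedly to the first term on the right, across the wake-up times, until time $0$ is reached. The result is a Volterra equation that decomposes $u(t,d)$ according to the first hop.

Its coefficients are bounded, and $u$ is locally bounded. So it can be iterated, with a remainder of order $(Ct)^K/K!$ after $K$ steps. Since $u(0,d)=\prod_l\zeta(-d_l)$, the resulting series for $u(t,0)$ is the stated one.
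\end{proof}

To compare different delays, we measure time by the total time that the particles spend active. For $x>0$, let
\[
T_xd=(d-s)_+,\qquad\text{where $s$ is the solution of }\sum_{l=1}^q(s-d_l)_+=x.
\]
The solution is unique, and $m(T_xd)\ge1$.

\begin{definition}
Let $\tau\le\tau'$, and let $d$ and $d'$ be configurations for the delays $\tau$ and $\tau'$, respectively. We write $d\preceq d'$ if
\[
0\le d'_1-d_1\le d'_2-d_2\le\dots\le d'_q-d_q\le\tau'-\tau.
\]
\end{definition}

Thus the wake-up times in $d'$ are later and more widely spaced than those in $d$.

\begin{lemma}\label{order}
Suppose that $d\preceq d'$. Then:
\begin{enumerate}
\item[(i)] $m(d')\le m(d)$;
\item[(ii)] $J_jd\preceq J_jd'$ for $1\le j\le m(d')$, each hop using its own delay;
\item[(iii)] $T_xd\preceq T_xd'$ for every $x>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $e_l=d'_l-d_l$. Statement (i) follows from $e_l\ge0$. After the hops in (ii), the differences are $e_{j+1},\dots,e_q,\tau'-\tau,\dots,\tau'-\tau$, which proves (ii).

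For (iii), let $s$ and $s'$ satisfy
\[
\sum_l(s-d_l)_+=x=\sum_l(s'-d'_l)_+.
\]
Since $d'\ge d$, we have $h:=s'-s\ge0$. Let $p\ge1$ be the number of indices with $d_l<s$. If $h>e_p$, then $s'-d'_l>s-d_l>0$ for all $l\le p$, so the second sum exceeds the first. Hence $h\le e_p$.

For $l\le p$, the new difference is $(d'_l-s')_+$. It is nonnegative and nondecreasing in $l$, and it is at most
\[
(d_p-s+e_p-h)_+\le e_p-h.
\]
For $l>p$, we have $d'_l-s'=(d_l-s)+(e_l-h)$ with both summands nonnegative. So the new difference is $e_l-h$, which is nondecreasing in $l$ and lies in $[e_p-h,\tau'-\tau]$.
\end{proof}

\section{Moment Stability of DJDS}
\subsection{Even Moments}
We impose the following sign conditions. There is no restriction on $A_1$.

\begin{assumption}\label{sign}
The system is scalar, $A_2+\sum_i\lambda_i\ol R_i\ge0$, and for all $i$,
\[
G_i\ol G_i\ge0,\qquad R_i\ge-1,\qquad\ol R_i\ge0,\qquad R_i\ol R_i\ge0.
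\]
\end{assumption}

The assumption holds for \eqref{basic}, and whenever $A_2,G_i,\ol G_i,R_i,\ol R_i$ are all nonnegative. It does not force solutions to keep their sign. Let $X_\tau$ be the solution of $\Sigma_D(\tau)$ with zero input and initial condition $\zeta^1$, and put
\[
I_q(\tau)=\int_0^\infty\EE\,X_\tau(t)^q\dd t.
\]
We can now state the first main result.

\begin{theorem}\label{mono}
Let Assumption \ref{sign} hold, and let $q\ge2$ be an even integer. Then $I_q:[0,\infty)\to(0,\infty]$ is nonincreasing, and $\Sigma_D(\tau)$ is \ISS{q} if and only if $I_q(\tau)<\infty$. Consequently, if $\Sigma_D(\tau)$ is \ISS{q}, then so is $\Sigma_D(\tau')$ for every $\tau'\ge\tau$.
\end{theorem}
\begin{proof}
Put $v_j(m)=w_{m,j}/m$ for $1\le m\le q$. By \eqref{w},
\begin{align*}
v_0(m)&=A_1+\frac{m-1}2\sum_iG_i^2+\sum_i\lambda_i\frac{(1+R_i)^m-1}m,\\
v_1(m)&=A_2+(m-1)\sum_iG_i\ol G_i+\sum_i\lambda_i(1+R_i)^{m-1}\ol R_i,\\
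v_j(m)&=\frac1j\binom{m-1}{j-1}\Big(\mathbf 1_{\{j=2\}}\sum_i\ol G_i^2+\sum_i\lambda_i(1+R_i)^{m-j}\ol R_i^j\Big),\quad2\le j\le m.
\end{align*}
For $y\ge0$, the quotient $(y^m-1)/m$ is nondecreasing in $m$. Hence Assumption \ref{sign} gives
\begin{equation}\label{vmono}
v_j\text{ is nondecreasing for }j\ge0,\qquad v_j\ge0\text{ for }j\ge1.
\end{equation}
In particular, all histories have nonnegative weight.

By Lemma \ref{expand}, $\EE X_\tau(t)^q$ is the total weight of the histories on $[0,t]$ that end with all particles active. Integrate over $t$, and use as variables the $K+1$ durations into which the hops divide $[0,t]$.

Consider a duration $s$ that starts from a configuration $d$. Only $s>d_1$ contributes, since some particle must be active at its end. Substitute $x=\sum_l(s-d_l)_+$, which ranges over $(0,\infty)$ and satisfies $\dd x=m(T_xd)\dd s$. Doing this for each duration, by Tonelli's theorem, we obtain
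\begin{equation}\label{clock}
I_q(\tau)=\frac1q\sum_{K\ge0}\ \sum_{j_1,\dots,j_K}\int_{(0,\infty)^{K+1}}F_\tau\dd x_0\cdots\dd x_K,
\end{equation}
where
\[
F_\tau=\mathbf 1_{\{m(T_{x_K}d^K)=q\}}\prod_{k=1}^Kv_{j_k}\big(m(T_{x_{k-1}}d^{k-1})\big)\prod_{k=0}^K\exp\Big(\int_0^{x_k}v_0(m(T_xd^k))\dd x\Big).
\]
Here $d^0=0$ and $d^k=J_{j_k}T_{x_{k-1}}d^{k-1}$, and $F_\tau=0$ if one of these hops is undefined.

The domain of summation and integration in \eqref{clock} does not depend on $\tau$. Fix a point of it and $\tau'\ge\tau$ with $F_{\tau'}>0$, and let $d'^{\,k}$ be the configurations for $\tau'$. By Lemma \ref{order} and induction on $k$, all hops for $\tau$ are defined, $d^k\preceq d'^{\,k}$, and
\[
m(T_xd'^{\,k})\le m(T_xd^k)\qquad\text{for all }x>0.
\]
By \eqref{vmono}, each factor of $F_{\tau'}$ is at most the corresponding factor of $F_\tau$. Therefore $I_q(\tau')\le I_q(\tau)$.

If $\Sigma_D(\tau)$ is \ISS{q}, then $I_q(\tau)<\infty$ by Lemma \ref{equiv}(iii). Conversely, let $I_q(\tau)<\infty$, and let $Z(t)$ be the total weight of all histories on $[0,t]$. Lemma \ref{expand} gives $\EE z_\zeta(t)^q\le Z(t)$ for $\|\zeta\|\seg\le1$.

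Extend a history on $[0,t]$ without further hops to a time $t'\in[t+\tau,t+\tau+1]$. Then all particles are active, and the weight has been multiplied by at least $c=\exp(-(\tau+1)\max_m|w_{m,0}|)$. Thus
\[
cZ(t)\le\int_{t+\tau}^{t+\tau+1}\EE X_\tau(t')^q\dd t'\longrightarrow0,
\]
and Lemma \ref{equiv}(ii) applies.
\end{proof}

\subsection{The Fourth Moment}
We now allow any dimension and any signs, but restrict how the delayed terms enter.

\begin{assumption}\label{centred}
We have $A_2+\sum_i\lambda_i\ol R_i=0$. For each $i$, one of $G_i,\ol G_i$ is zero, and one of $R_i,\ol R_i$ is zero.
\end{assumption}

In other words, the delayed terms form a martingale, and each noise source acts either with or without delay. Define operators on $k$-tensors by
\begin{align*}
L_k&=\sum_{l=1}^kA_1^{(l)}+\sum_i\sum_{l<l'}G_i^{(l)}G_i^{(l')}+\sum_i\lambda_i\big((I+R_i)^{\otimes k}-I\big),\\
\Pi_k&=\mathbf 1_{\{k=2\}}\sum_i\ol G_i^{\otimes2}+\sum_i\lambda_i\ol R_i^{\otimes k}\qquad(k\ge2).
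\end{align*}
By It\^o's formula and Assumption \ref{centred}, the drift of $z(t)^{\otimes k}$ is
\begin{equation}\label{drift}
L_kz(t)^{\otimes k}+\sum_{j=2}^k\binom kj\Sym\big(z(t)^{\otimes(k-j)}\otimes\Pi_jz(t-\tau)^{\otimes j}\big).
\end{equation}
There is no term with $j=1$. This is why the fourth moment involves only two distinct times. We will use the usual mean-square condition:
\begin{equation}\label{ms}
L_2P+\Pi_2P\prec0\quad\text{for some }P\in\mathcal S^2\text{ with }P\succ0.
\end{equation}

Let $\mathcal H=\mathcal S^2\otimes\mathcal S^2$, which contains $\mathcal S^4$, and let $S$ swap its two factors. For $\nu\in\R$, define operators on $\mathcal H$ by
\[
\mathbf A=L_2\otimes I-\frac\nu2I,\qquad\mathbf B=\e^{-\nu\tau/2}(\Pi_2\otimes I)S,
\]
\begin{equation}\label{Epm}
\begin{bmatrix}E_+(\nu)\\E_-(\nu)\end{bmatrix}=\exp\Big(\frac\tau2\begin{bmatrix}\mathbf A&\mathbf B\\-\mathbf B&-\mathbf A\end{bmatrix}\Big)\begin{bmatrix}I\\I\end{bmatrix}.
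\end{equation}
On the continuous functions $U:[0,\tau]\to\mathcal H$, define
\[
(\mathcal T_\nu U)(\ell)=\int_0^\ell\e^{-\nu(\tau-r)}\big(\e^{L_2(\ell-r)}\Pi_2\otimes I\big)SU(\tau-r)\dd r.
\]

\begin{lemma}\label{bvp}
Assume \eqref{ms}, and let $\nu\ge0$. Then $\mathcal T_\nu$ is a contraction in a suitable norm, and $E_-(\nu)$ is invertible. For each $V\in\mathcal H$, the unique solution of
\begin{equation}\label{fix}
U(\ell)=(\e^{L_2\ell}\otimes I)V+(\mathcal T_\nu U)(\ell),\qquad0\le\ell\le\tau,
\end{equation}
satisfies $U(\tau)=\e^{\nu\tau/2}E_+(\nu)E_-(\nu)^{-1}V$.
\end{lemma}
\begin{proof}
View the elements of $\mathcal H$ as symmetric $n^2\times n^2$ matrices through the Kronecker product. The maps $\Pi_2$ and $\e^{L_2t}$, $t\ge0$, both have the form $Q\mapsto\EE[YQY^T]$ for a random matrix $Y$. For $\e^{L_2t}$, take the fundamental matrix of the system with the delayed terms deleted. Hence $\e^{L_2t}\Pi_2\otimes I$ preserves positive semidefiniteness, and so does $S$.

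By \eqref{ms}, there is $\theta\in(0,1)$ such that $-\theta L_2P-\Pi_2P$ is positive semidefinite. Therefore, in the semidefinite order,
\[
\int_0^\ell\e^{L_2t}\Pi_2P\dd t\le\theta(P-\e^{L_2\ell}P)\le\theta P.
\]
Let the norm of $U$ be the least $b$ with $-bP\otimes P\le U(\ell)\le bP\otimes P$ for all $\ell$. In this norm, $\|\mathcal T_\nu\|\le\theta$.

Put $Y(\ell)=\e^{-\nu\ell/2}U(\ell)$. Equation \eqref{fix} is equivalent to $Y(0)=V$ together with
\begin{equation}\label{refl}
Y'(\ell)=\mathbf AY(\ell)+\mathbf BY(\tau-\ell).
\end{equation}
If $Y$ solves \eqref{refl}, then the pair $(Y(\ell),Y(\tau-\ell))$ solves the ordinary differential equation with the block matrix in \eqref{Epm}. Its value at $\tau/2$ has the form $(y,y)$.

Conversely, let $(Y_1,Y_2)$ solve that equation with value $(y,y)$ at $\tau/2$. Then so does $(Y_2(\tau-\cdot),Y_1(\tau-\cdot))$. By uniqueness the two pairs agree, so $Y_1$ solves \eqref{refl}.

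Thus the solutions of \eqref{refl} are parametrized by $y\in\mathcal H$, with $Y(\tau)=E_+y$ and $Y(0)=E_-y$. Since \eqref{fix} is solvable for every $V$, the operator $E_-$ is onto, and hence invertible.
\end{proof}

The \emph{characteristic matrix} of the fourth moment is the operator on $\mathcal S^4$ given by
\begin{align*}
\mathcal C(\nu)=\nu I-L_4-\Sym\Big[&6\e^{-\nu\tau/2}(I\otimes\Pi_2)E_+(\nu)E_-(\nu)^{-1}\\
&+\e^{-\nu\tau}\big(4\e^{L_1\tau}\otimes\Pi_3+\Pi_4\big)\Big].
\end{align*}

\begin{theorem}\label{four}
Under Assumption \ref{centred}, the system $\Sigma_D(\tau)$ is \ISS{4} if and only if \eqref{ms} holds and $\det\mathcal C(\nu)\ne0$ for every real $\nu\ge0$.
\end{theorem}
\begin{proof}
Fix a deterministic $\zeta$ with $\|\zeta\|\seg\le1$, and write $z=z_\zeta$. For $s\ge-\tau$ and $0\le\ell\le\tau$, put
\begin{gather*}
N(s)=\EE\,z(s)^{\otimes4},\qquad M(s,\ell)=\EE\big[z(s+\ell)^{\otimes2}\otimes z(s)^{\otimes2}\big],\\
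H(s)=\EE\big[z(s+\tau)\otimes z(s)^{\otimes3}\big].
\end{gather*}
For $s\ge0$, apply \eqref{drift} with $k=1,2$ after time $s$, conditionally on $\mathcal F_s$. This gives
\begin{align}
H(s)&=(\e^{L_1\tau}\otimes I)N(s),\nonumber\\
M(s,\ell)&=(\e^{L_2\ell}\otimes I)N(s)+\int_0^\ell\big(\e^{L_2(\ell-r)}\Pi_2\otimes I\big)SM(s+r-\tau,\tau-r)\dd r.\label{M}
\end{align}
With $k=4$, we get for almost every $t\ge0$
\begin{equation}\label{N}
N'(t)=L_4N(t)+\Sym\big[6(I\otimes\Pi_2)M(t-\tau,\tau)+4(I\otimes\Pi_3)H(t-\tau)+\Pi_4N(t-\tau)\big].
\end{equation}

Let $f(t)=\EE|z(t)|^4$. Suppose that \eqref{ms} holds, that $\nu\ge0$, and that $\int_0^\infty\e^{-\nu t}f(t)\dd t<\infty$. By H\"older's inequality, the Laplace transforms $\hat N(\nu)$ of $N$ and $U(\ell)$ of $M(\cdot,\ell)$ over $[0,\infty)$ converge. Transforming \eqref{M} gives
\[
U=(\e^{L_2\cdot}\otimes I)\hat N(\nu)+\mathcal T_\nu U+b_\nu,
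\]
where $b_\nu$ collects the values $M(s,\cdot)$ with $s<0$. Solve this equation by Lemma \ref{bvp} and insert $U(\tau)$ into the transform of \eqref{N}. We obtain
\begin{equation}\label{char}
\mathcal C(\nu)\hat N(\nu)=\zeta(0)^{\otimes4}+h_\zeta(\nu).
\end{equation}
The term $h_\zeta(\nu)$ is formed from $(I-\mathcal T_\nu)^{-1}$ and integrals of $N,M,H$ over $s\in[-\tau,0)$. It is therefore analytic in $\nu$ wherever $I-\mathcal T_\nu$ is invertible, and bounded there for each $\nu$ uniformly in $\zeta$. It vanishes for fundamental initial conditions.

\emph{Necessity.} Suppose that the system is \ISS{4}. By Lemma \ref{equiv}, its moments of order at most four decay exponentially. Let $Q(t)$ be the sum of $\EE\,z_{\zeta^x}(t)^{\otimes2}$ over the standard basis vectors $x$. Then $Q'(t)=L_2Q(t)+\Pi_2Q(t-\tau)$, with $Q(0)=I$ and $Q=0$ on $[-\tau,0)$. Hence $P=\int_0^\infty Q\dd t\succ0$ satisfies $L_2P+\Pi_2P=-I$, which proves \eqref{ms}.

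For every $\nu\ge0$, equation \eqref{char} now shows that the range of $\mathcal C(\nu)$ contains $x^{\otimes4}$ for all $|x|\le1$. These tensors span $\mathcal S^4$, so $\mathcal C(\nu)$ is invertible.

\emph{Sufficiency.} By continuity, there is $\varepsilon>0$ such that $I-\mathcal T_\nu$, $E_-(\nu)$, and $\mathcal C(\nu)$ are invertible for all $\nu\ge-\varepsilon$. This $\varepsilon$ does not depend on $\zeta$. The function $f$ is a linear functional of $N$. So \eqref{char} shows that, for large $\nu$, its Laplace transform equals a function $g_\zeta$ that is real analytic near $[-\varepsilon,\infty)$. Moreover, $g_\zeta(-\varepsilon)$ is bounded uniformly in $\zeta$.

We use Landau's theorem: if the Laplace transform of a nonnegative function has a finite abscissa of convergence, then that real point is a singularity of the transform \cite[Chapter II, Theorem 5b]{Wid41}. The transform of $f$ agrees with $g_\zeta$ wherever both are defined, so its abscissa is less than $-\varepsilon$. Hence
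\[
\int_0^\infty\e^{\varepsilon t}f(t)\dd t=g_\zeta(-\varepsilon)\le C.
\]
By \eqref{N} and H\"older's inequality, $|f'(t)|\le C(f(t)+f(t-\tau))$. For $t\ge\tau+1$, it follows that $f(t)\le C\int_{t-\tau-1}^tf\dd s\le C\e^{-\varepsilon t}$, uniformly in $\zeta$. Lemma \ref{equiv} completes the proof.
\end{proof}

Lemma \ref{bvp} also shows that $\mathcal C(\nu)-\nu I$ is bounded on $[0,\infty)$, so only a bounded interval has to be examined. For the next equation, the single value $\nu=0$ decides. For $|\rho|<1$, put $\omega=\sqrt{1-\rho^2}$ and
\[
\phi_\rho(x)=\frac{\omega-(1-\rho)\tanh(\omega x)}{\omega+(1-\rho)\tanh(\omega x)}.
\]
Then $\phi_\rho(0)=1$, and $\phi_\rho(x)\to\rho/(1+\omega)$ as $x\to\infty$.

\begin{corollary}\label{scalar}
Let $a>0$, let $P$ be a Poisson process with rate $\lambda$, and consider
\begin{equation}\label{jump}
\dd\xi(t)=(-a\xi(t)+\upsilon(t))\dd t+\sigma\xi(t-\tau)\dd W_t+r\xi(t-\tau)(\dd P_t-\lambda\dd t).
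\end{equation}
Put $\rho=(\sigma^2+\lambda r^2)/(2a)$. This system is \ISS{4} if and only if $\rho<1$ and
\begin{equation}\label{test}
12a\rho\,\phi_\rho(a\tau)+4\lambda r^3\e^{-a\tau}+\lambda r^4<4a.
\end{equation}
For $r=0$, condition \eqref{test} is \eqref{curve}. It holds for all delays if $\rho<1/3$, exactly for the delays above a critical value if $1/3\le\rho<\sqrt5/3$, and for no delay if $\sqrt5/3\le\rho<1$.
\end{corollary}
\begin{proof}
Here $L_k=-ka$ and $\Pi_2=2a\rho$, so \eqref{ms} means $\rho<1$. Let $U_\nu$ solve \eqref{fix} with $V=1$. Then
\[
\mathcal C(\nu)=\nu+4a-\e^{-\nu\tau}Q_\nu,\qquad Q_\nu=12a\rho\,U_\nu(\tau)+4\lambda r^3\e^{-a\tau}+\lambda r^4.
\]
At $\nu=0$, the square of the block matrix in \eqref{Epm} is $(2a\omega)^2I$. Hence
\[
E_\pm(0)=\cosh(a\omega\tau)\mp\frac{1-\rho}\omega\sinh(a\omega\tau),
\]
and $U_0(\tau)=\phi_\rho(a\tau)$. So \eqref{test} says that $Q_0<4a$.

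Every term of the Neumann series for $U_\nu$ is nonincreasing in $\nu$, so $Q_\nu\le Q_0$. If $Q_0<4a$, then $\mathcal C(\nu)>0$ for all $\nu\ge0$. Otherwise $\mathcal C(0)\le0$, and $\mathcal C$ has a nonnegative zero because it tends to infinity. Theorem \ref{four} gives the first claim.

For $r=0$, the condition reads $3\rho\phi_\rho(a\tau)<1$, which rearranges to \eqref{curve}. The right side of \eqref{curve} is negative for $\rho<1/3$. For $\rho\ge1/3$, it is less than one exactly when $(3\rho-1)^2(1+\rho)<(3\rho+1)^2(1-\rho)$, that is, when $\rho^2<5/9$.
\end{proof}

\begin{remark}\label{plane}
In dimension two, a delay in the diffusion term alone can be harmful. Identify $\R^2$ with $\mathbb C$, and consider
\[
\dd z(t)=-az(t)\dd t+\mathrm i\sigma z(t-\tau)\dd W_t,\qquad\sqrt5/3<\rho=\sigma^2/(2a)<1.
\]
For $\tau=0$, we have $|z(t)|^2=\e^{-2a(1-\rho)t}|z(0)|^2$, so all moments are stable.

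Suppose that the system is \ISS{4} for some $\tau>0$, and start it from $\zeta^1$. The functions
\[
M_+(s,\ell)=\EE|z(s+\ell)z(s)|^2,\qquad M_-(s,\ell)=\operatorname{Re}\EE\big[z(s+\ell)^2\,\ol{z(s)}^{\,2}\big]
\]
satisfy the scalar form of \eqref{M} with $N=f:=\EE|z|^4$, $L_2=-2a$, and $\Pi_2=\pm\sigma^2$. It\^o's formula gives
\[
f'(t)=-4af(t)+\sigma^2(4M_+-2M_-)(t-\tau,\tau).
\]
Integrating over time and solving \eqref{refl} as above, we find
\[
1=4a\Big[1-2\rho\phi_\rho(a\tau)+\rho\phi_{-\rho}(a\tau)\Big]\int_0^\infty f\dd t.
\]
As $\tau\to\infty$, the bracket tends to $3\omega-2<0$. Hence the system is not \ISS{4} for long delays.
\end{remark}

\subsection{Moments of Real Order}
For \eqref{basic} and a real $q>1$, let $\rho_q(\tau)$ be the supremum of the values of $\rho=\sigma^2/(2a)$ for which the system is \ISS{q}. Without delay the equation is a forced geometric Brownian motion, and $\rho_q(0)=1/(q-1)$. By Theorem \ref{mono}, $\rho_q$ is nondecreasing when $q$ is even. The last result covers the other orders and bounds the size of the effect.

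\begin{theorem}\label{real}
Consider \eqref{basic} with $\tau>0$.
\begin{enumerate}
\item[(i)] If $q>2$, then $\rho_q(\tau)>\rho_q(0)$. If $1<q<2$, then $\rho_q(\tau)<\rho_q(0)$.
\item[(ii)] If $q\ge2$ and $2a\tau\ge1$, then
\[
\frac{(1-\e^{-a\tau})^2}{\|\Gamma\|_q^2}\le\rho_q(\tau)\le\frac{\e}{\|\Gamma\|_q^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $z=z_\zeta$, $f(t)=\EE|z(t)|^q$, and $\theta=\e^{-a\tau}<1$. For $t\ge\tau$, conditionally on $\mathcal F_{t-\tau}$, the variable $z(t)$ has the law of
\begin{equation}\label{gauss}
\theta z(t-\tau)+v\Gamma,\qquad v^2=\sigma^2\int_{t-\tau}^t\e^{-2a(t-s)}z(s-\tau)^2\dd s.
\end{equation}

(i) Define
\[
\Delta(y,x)=|y|^{q-2}x^2-\frac{q-2}q|y|^q-\frac2q|x|^q,
\]
where the first term is $0$ if $x=0$, and is $+\infty$ if $q<2$ and $y=0\ne x$. By Young's inequality, $\Delta\le0$ for $q>2$ and $\Delta\ge0$ for $q<2$, with equality only if $|y|=|x|$.

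On $[0,\infty)$, the function $v\mapsto\EE|\Delta(\theta+v\Gamma,1)|$ is positive, is lower semicontinuous by Fatou's lemma, and tends to infinity. So it is bounded below by some $c\in(0,2/q)$ that depends only on $q$ and $\theta$. Homogeneity and \eqref{gauss} give
\[
\EE|\Delta(z(t),z(t-\tau))|\ge cf(t-\tau),\qquad t\ge\tau.
\]

Put $\kappa=q(q-1)a\rho$. For $q>2$, It\^o's formula now yields
\[
f'(t)\le-\Big(qa-\frac{q-2}q\kappa\Big)f(t)+\Big(\frac2q-c\Big)\kappa f(t-\tau),\qquad t\ge\tau.
\]
Halanay's inequality \cite{Hal66} states that a nonnegative function with $f'(t)\le-\alpha f(t)+\alpha'\sup_{[t-\tau,t]}f$ and $\alpha>\alpha'\ge0$ decays exponentially. It applies when $(1-c)\kappa<qa$, uniformly in $\|\zeta\|\seg\le1$. By Lemma \ref{equiv}, $\rho_q(\tau)\ge\rho_q(0)/(1-c)$.

For $1<q<2$, apply It\^o's formula to $(z^2+\epsilon)^{q/2}$ and let $\epsilon\to0$, using Fatou's lemma for the nonnegative second-order term. In integrated form, this gives
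\[
f'(t)\ge-\Big(qa-\frac{q-2}q\kappa\Big)f(t)+\Big(\frac2q+c\Big)\kappa f(t-\tau),\qquad t\ge\tau.
\]
If $(1+c)\kappa\ge qa$, then $f(t)+(2/q+c)\kappa\int_{t-\tau}^tf\dd s$ is nondecreasing for $t\ge\tau$. It is positive for $\zeta\equiv1$, so $f$ does not tend to zero. Thus $\rho_q(\tau)\le\rho_q(0)/(1+c)$.

(ii) By \eqref{gauss} and Minkowski's inequality in $L^q$ and in $L^{q/2}$,
\[
\|z(t)\|_q\le\big(\theta+\sqrt\rho\,\|\Gamma\|_q\big)\sup_{t-2\tau\le s\le t-\tau}\|z(s)\|_q,\qquad t\ge\tau.
\]
Together with Lemma \ref{equiv}, this gives the lower bound.

For the upper bound, take $\zeta\equiv1$, $b=1/(2a)\le\tau$, and $p=\tau+b$. Let $\tilde z$ be the conditional expectation of $z$ given the increments of $W$ within the intervals $[kp-b,kp]$, $k\ge1$. Then $\tilde z$ solves the same equation with the noise switched off outside these intervals.

Put $y_k=\tilde z(kp)$. If $s\in[(k+1)p-b,(k+1)p]$, then $s-\tau\in[kp,kp+b]$, where the noise is off. So $\tilde z(s-\tau)=\e^{-a(s-\tau-kp)}y_k$, and
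\[
y_{k+1}=\big(\e^{-ap}+\sigma\e^{-ab}\sqrt b\,\Gamma_k\big)y_k
\]
with independent standard normal variables $\Gamma_k$. Note that $\sigma^2b\e^{-2ab}=\rho/\e$. Jensen's inequality and the symmetry of $\Gamma_k$ give
\[
\|z(kp)\|_q\ge\|y_k\|_q\ge\big(\sqrt{\rho/\e}\,\|\Gamma\|_q\big)^k.
\]
Hence the system is not \ISS{q} when $\rho\|\Gamma\|_q^2\ge\e$.
\end{proof}

Since $\|\Gamma\|_q^2\sim q/\e$, a long delay multiplies the tolerable noise variance by a factor between $\e+o(1)$ and $\e^2+o(1)$ as $q\to\infty$. We have not decided whether $\rho_q$ is monotone in $\tau$ for orders $q$ that are not even integers.

\section{An Example}
Consider \eqref{jump} with $a=1$. First let $\sigma=1$ and $r=0$, so that $\rho=1/2$. The noise-free system, from which the symbolic models of \cite{JZ20} are built, does not depend on the delay. The stochastic system is stable in mean square for every delay. By \eqref{curve}, it is \ISS{4} if and only if
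\[
\tau>\frac2{\sqrt3}\operatorname{artanh}\frac{\sqrt3}5\approx0.417.
\]
No condition that ignores the value of the delay can certify this property, because it fails at $\tau=0$.

Now let $\sigma^2=1/3$, $\lambda=1$, and $r=-1$, which gives
\[
\dd\xi(t)=\big(-\xi(t)+\xi(t-\tau)+\upsilon(t)\big)\dd t+\tfrac1{\sqrt3}\,\xi(t-\tau)\dd W_t-\xi(t-\tau)\dd P_t.
\]
The only part of Assumption \ref{sign} that fails is $\ol R_1\ge0$. Here $\rho=2/3$, and Corollary \ref{scalar} shows that the system is \ISS{4} if and only if
\[
Q(\tau):=8\phi_{2/3}(\tau)-4\e^{-\tau}+1<4.
\]
Direct evaluation gives
\[
Q(0)=5,\qquad Q(2)\approx3.85,\qquad\lim_{\tau\to\infty}Q(\tau)=13-4\sqrt5\approx4.06.
\]
The fourth moment is therefore unstable without delay, stable at $\tau=2$, and unstable again for all sufficiently long delays. In particular, the sign condition on the delayed resets cannot be dropped from Theorem \ref{mono}.

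\end{document}
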